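# Proximal Wasserstein-based Projections with Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-based projection (WP) learns to clean signals from unpaired data by descending along a sequence of Lipschitz critics inside Halpern's anchored iteration. Halpern's iteration is meant to find the fixed point nearest to its anchor, but the random signals at which the WP loss vanishes generally form a nonconvex set. We ask whether critics and anchors find the nearest point of that set. For WP as published, they need not. They do when each critic is kept whole instead of being replaced by a tangent plane. The resulting proximal iteration converges for every compactly supported data distribution, with possibly nonlinear measurements, provided the initial estimates carry some noise. Its limit is an optimal transport map under a capacity constraint set by the penalty in the loss. Brenier maps and projections onto nonconvex manifolds are special cases. For bounded data and a linear penalty, $k$ critics give mean error $O(k^{-1/2})$ and average constraint violation $O(k^{-1})$. In the worst case, no linear combination of the critics improves either rate by more than a logarithm.

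## 1. Introduction

An inverse problem asks for a signal in $\mathcal X=\mathbb R^n$, given a noisy measurement $b\in\mathcal Y=\mathbb R^m$ taken through an operator $A$. A fidelity term $\ell(A(u),b)$ rarely determines the signal, so prior information is needed. In the unpaired setting this information is a distribution $\mathbb P_{\rm true}$ of clean signals, whose support $\mathcal M$ is called the data manifold. One also has a rough estimate $x$ of each unknown signal, but no clean signal matched to it.

Heaton, Wu Fung, Lin, Osher and Yin [11] proposed to move $x$ toward $\mathcal M$ in rounds. If the current estimates have distribution $\mathbb Q$, they train a critic $J_k$ by solving
$$\min_{f\in\Gamma}\ \mathbb E_{\mathbb P_{\rm true}}[f+\tau f^p]-\mathbb E_{\mathbb Q}[f],\tag{1.1}$$
where $\Gamma$ is the set of nonnegative 1-Lipschitz functions, $\tau\ge0$ and $p\ge1$. With $\beta_k=\mathbb E_{\mathbb Q}[J_k]-\mathbb E_{\mathbb P_{\rm true}}[J_k]$, the update used in their tomography experiments is
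$$v^1=x,\qquad v^{k+1}=\gamma_kx+(1-\gamma_k)\big(v^k-\mu\beta_k\nabla J_k(v^k)\big).\tag{1.2}$$
The gradient is read as zero where it does not exist. They prove that $v^k$ tends to the projection $P_{\mathcal M}(x)$ if $\mathcal M$ is convex and $P_{\mathcal M}(v^k)$ has distribution exactly $\mathbb P_{\rm true}$ for every $k$.

Under those hypotheses all critics agree, on the estimates, with the distance to $\mathcal M$. Without them the critics change from round to round, but the method still has a natural target. Call a random signal *admissible* if the minimum in (1.1) is zero for its distribution, so that no critic objects to it. The purpose of the anchor $x$ in Halpern's iteration [9] is to select the nearest fixed point. This suggests the following question.

> *Do Wasserstein critics, combined by anchoring, find the admissible signal nearest to the anchor?*

Halpern's theory does not answer it. The average of two admissible signals is usually inadmissible, even for convex $\mathcal M$. Moreover, the critics measure Wasserstein-1 distances, while nearness to the anchor is measured in mean square.

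**Contribution.** The answer is no for (1.2) and yes for a proximal form of it, which has the same loss and the same anchoring weights.

- The proximal form converges for every compactly supported $\mathbb P_{\rm true}$ and all $\tau$ and $p$. It needs neither convexity nor a condition on the distribution of projections, and it may include the fidelity term (Theorem 3.5).
- It has explicit rates, with error terms for inexact critics (Theorem 3.7).
- Up to a logarithm, the rates for $\tau=0$ are optimal among all methods that combine the critics linearly (Theorem 3.9).
- Its step size restriction is sharp, and its anchoring cannot be dropped (Section 5).

The price is that each reconstruction solves a variational problem, which may be nonconvex. Our rates count critics, not arithmetic operations.

**Outline.** Section 2 identifies the admissible signals and derives the algorithm. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 solves four examples exactly, and Section 6 concludes.

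## 2. Proximal Wasserstein-based Projections

### 2.1. Motivation

Subtracting $x$ from (1.2) and unrolling gives
$$v^k=x-\sum_{j<k}w_{jk}\nabla J_j(v^j),\qquad w_{jk}\triangleq\mu\beta_j\prod_{i=j}^{k-1}(1-\gamma_i).\tag{2.1}$$
Hence $v^k$ minimizes
$$\tfrac12\|u-x\|^2+\sum_{j<k}w_{jk}\Big[J_j(v^j)+\langle\nabla J_j(v^j),u-v^j\rangle\Big].$$
So WP is already a variational method, whose regularizer is a weighted sum of tangent planes to the critics. A tangent plane can describe a nonconvex critic poorly once the iterate has moved. We therefore use the regularizer $\psi_k=\sum_{j<k}w_{jk}J_j$.

### 2.2. Transport Background

Fix a compact search set $\mathcal K\supseteq\mathcal M$ of diameter $D$, such as a box of pixel values or a finite dictionary. Except when discussing (1.2), we regard functions in $\Gamma$ as functions on $\mathcal K$. The pair $(x,b)$ is random, and so is the cost
$$c(u)\triangleq\ell(A(u),b)+\tfrac12\|u-x\|^2 .$$
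The projection problem of [11] is the case $\ell=0$, with $b$ constant.

Set $\kappa\triangleq1+\tau$ if $p=1$, and $\kappa\triangleq1$ if $p>1$. For a distribution $\mathbb Q$ on $\mathcal K$, define the score of a critic and the residual by
$$G_{\mathbb Q}(f)\triangleq\mathbb E_{\mathbb Q}[f]-\kappa\,\mathbb E_{\mathbb P_{\rm true}}[f],\qquad r(\mathbb Q)\triangleq\max_{f\in\Gamma}G_{\mathbb Q}(f).$$
The next lemma is a form of partial transport duality (compare [7]). We write $\mathrm{Wass}$ for the Wasserstein-1 distance.

**Lemma 2.1.** *Problem (1.1) has a minimizer, and*
$$r(\mathbb Q)=\min\{\mathrm{Wass}(\mathbb Q,\mathbb S):\ \mathbb S\text{ a probability measure},\ \mathbb S\le\kappa\mathbb P_{\rm true}\}.$$
*The minimum in (1.1) is zero if and only if $\mathbb Q\le\kappa\mathbb P_{\rm true}$. If $p=1$ or $\tau=0$, every minimizer $J$ has $G_{\mathbb Q}(J)=r(\mathbb Q)$. If $p>1$, it has*
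$$G_{\mathbb Q}(J)\ge\theta\,r(\mathbb Q)-\tau\theta^pD^p\quad\text{for all }\theta\in[0,1].\tag{2.2}$$

Finding the nearest admissible signal is therefore the case $\ell=0$ of
$$C^\star\triangleq\min\big\{\mathbb E[c(U)]:\ \mathrm{law}(U)\le\kappa\mathbb P_{\rm true}\big\},\tag{2.3}$$
where $U$ ranges over all random signals coupled with $(x,b)$. For $\ell=0$ and $\kappa=1$ this is quadratic optimal transport, whose solution is the Brenier map [4]. For $\kappa>1$, each region of $\mathcal M$ may receive up to $\kappa$ times its true mass.

### 2.3. Algorithm

> **Algorithm 1** (Proximal WP). Choose $\mu>0$ and $\{\gamma_k\}$, and set $\psi_1=0$. For $k=1,2,\dots$:
>
> 1. Reconstruct $u^k\leftarrow\operatorname{argmin}_{u\in\mathcal K}\ c(u)+\psi_k(u)$, and let $\mathbb P^k=\mathrm{law}(u^k)$.
> 2. Train: let $J_k$ be any minimizer of (1.1) with $\mathbb Q=\mathbb P^k$.
> 3. Score: $\beta_k\leftarrow G_{\mathbb P^k}(J_k)$.
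> 4. Anchor: $\psi_{k+1}\leftarrow\gamma_k\psi_1+(1-\gamma_k)(\psi_k+\mu\beta_kJ_k)$.

A new signal is reconstructed by running Line 1 once with the stored $\psi_k$.

**Remark 2.2.** Line 3 is the step rule of [11], except when $p=1$ and $\tau>0$. In that case we also subtract $\tau\mathbb E_{\mathbb P_{\rm true}}[J_k]$, which is zero under the hypotheses of [11]. We do not treat the optional part of their step that is proportional to $J_k(v^k)$. ◆

**Remark 2.3.** For $\ell=0$ the learned operator is a proximal map on all of $\mathcal X$. Plugging it into a splitting method therefore gives an algorithm for an explicit objective, even on inputs unlike the training data. ◆

## 3. Convergence Analysis

Proofs for Sections 2 and 3 are in Appendix A. Write $\mathrm{Lip}(c)$ for the random Lipschitz constant of $c$ on $\mathcal K$.

**Assumption 3.1.** The function $(u,b)\mapsto\ell(A(u),b)$ is continuous and nonnegative on $\mathcal K\times\mathcal Y$. Both $\max_{\mathcal K}c$ and $\mathrm{Lip}(c)$ have finite expectation.

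It follows that $\omega(\Lambda)\triangleq D\,\mathbb E[(\mathrm{Lip}(c)-\Lambda)_+]$ tends to zero as $\Lambda\to\infty$. In place of convexity, we ask that the anchor be noisy.

**Assumption 3.2.** Given $b$, the anchor $x$ has a Lebesgue density $\rho_b$. There is $L\in(0,\infty)$ such that, for almost every $b$,
$$\int\Delta\varphi\,\rho_b\le L$$
for every convex $\varphi\in C^2(\mathcal X)$ that has bounded Hessian and gradient in the convex hull of $\mathcal K$.

**Lemma 3.3.** *Assumption 3.2 holds in each of the following cases.*

(i) *$\mathcal K$ lies in a ball of radius $R$, and each $\rho_b$ is dominated by an integrable function of total variation at most $V$. Then one may take $L=RV$.*

(ii) *$x=\tilde x+\sigma Z$, with $Z$ standard Gaussian and independent of $(\tilde x,b)$. Then one may take any positive $L\ge\sigma^{-1}\mathbb E\max_{u\in\mathcal K}\langle Z,u\rangle$.*

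Case (i) covers uniformly bounded densities on a bounded set. Case (ii) can always be arranged by perturbing the anchor. There $L$ bounds the degrees of freedom of the reconstruction in the sense of Stein [20]. For a dictionary of $N\ge2$ signals in a ball of radius $R$, it gives $L=R\sqrt{2\log N}/\sigma$ in any dimension. For the box $[0,1]^n$, it gives $L=n/(\sigma\sqrt{2\pi})$.

**Assumption 3.4.** The anchoring weights satisfy $\gamma_k\in(0,1]$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

**Theorem 3.5** (Convergence). *Suppose Assumptions 3.1, 3.2 and 3.4 hold, and $0<\mu<2/L$. Then (2.3) has a unique solution $\bar u$, which is a function of $(x,b)$. For every choice of minimizers in Line 2, the iterates $u^k$ of Algorithm 1 converge to $\bar u$ in mean square.*

The theorem tells us exactly when the method learns the projection. Let $u_{\mathcal M}\triangleq\operatorname{argmin}_{\mathcal M}c$, which is almost surely unique and equals $P_{\mathcal M}(x)$ when $\ell=0$.

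**Corollary 3.6.** *In Theorem 3.5, $\bar u=u_{\mathcal M}$ if and only if $\mathrm{law}(u_{\mathcal M})\le\kappa\mathbb P_{\rm true}$. If every ball of radius $s$ centered in $\mathcal M$ has $\mathbb P_{\rm true}$-mass at least $2/\kappa$, then for all $\Lambda>0$,*
$$\big(\mathbb E\|\bar u-u_{\mathcal M}\|\big)^2\le4\pi L\big(2\Lambda s+\omega(\Lambda)\big).$$

So a linear penalty moves the limit from the optimal transport map, at $\tau=0$, toward $u_{\mathcal M}$ as $\tau\to\infty$. A penalty with $p>1$ does not affect the limit.

For the rates we allow inexact training. Write $r_k\triangleq r(\mathbb P^k)$. Given $\theta\in(0,1]$ and $\eta\ge0$, Lines 2 and 3 may return any $J_k\in\Gamma$ and $\beta_k$ with
$$0\le\beta_k\le\big(G_{\mathbb P^k}(J_k)\big)_+,\qquad r_k\le\beta_k/\theta+\eta.\tag{3.1}$$

**Theorem 3.7** (Rates). *Suppose Assumptions 3.1 and 3.2 hold, $0<\mu<2/L$, $\gamma_k=2/(k+1)$, and (3.1) holds in every round. Set $a\triangleq\mu(1-\mu L/2)$, and define the probability weights $q_{jk}\triangleq3j(j-1)/(k^3-k)$ for $j\le k$. For all $k\ge2$ and $\Lambda>0$, with $\delta\triangleq\Lambda\eta+\omega(\Lambda)$,*
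$$\big(\mathbb E\|u^k-\bar u\|\big)^2\le\frac{16\pi L\Lambda^2}{a\theta^2k}+8\pi L\delta,\qquad\sum_{j\le k}q_{jk}\beta_j^2\le\frac{16\Lambda^2}{a^2\theta^2k^2}+\frac{12\delta}{ak}.$$
*In particular, suppose training is exact, $p=1$ or $\tau=0$, $\mathrm{Lip}(c)\le\Lambda$ almost surely, and $\mu=1/L$. Then*
$$\mathbb E\|u^k-\bar u\|\le\frac{11L\Lambda}{\sqrt k},\qquad\sum_{j\le k}q_{jk}\,r_j\le\frac{8L\Lambda}{k}.\tag{3.2}$$

These constants do not depend on $\mathbb P_{\rm true}$, which may be discrete or otherwise singular.

**Remark 3.8.** By (2.2), exact training with $p>1$ satisfies (3.1) for every $\theta$, with $\eta=\tau\theta^{p-1}D^p$. For bounded $\mathrm{Lip}(c)$, the choice $\theta=k^{-1/(p+1)}$ gives mean error $O(k^{-(p-1)/(2p+2)})$.

Condition (3.1) also covers finite samples and approximate solutions of Line 1. Suppose $J_k$ maximizes the score for surrogate distributions with
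$$\mathrm{Wass}(\hat{\mathbb P}^k,\mathbb P^k)+\kappa\,\mathrm{Wass}(\hat{\mathbb P}_{\rm true},\mathbb P_{\rm true})\le\zeta,$$
and attains the value $\hat r_k$. Every score is then perturbed by at most $\zeta$. Hence $\beta_k=(\hat r_k-\zeta)_+$ satisfies (3.1) with $\theta=1$ and $\eta=2\zeta$. ◆

One might hope to improve (3.2) by momentum, line search, or refitting all the weights $w_{jk}$. The last result limits every such method.

**Theorem 3.9** (Lower bound). *For every $N\ge2$, $\tau$ and $p$, there is an instance in $\mathbb R^{N+1}$ with $\ell=0$, $L=4$, $\mathrm{Lip}(c)\le6$ and $D\le2$, and a rule that selects a minimizer of (1.1) for each $\mathbb Q$, with the following property. If Line 2 follows this rule, and Line 4 is replaced by any choice of $\psi_{k+1}\in\mathrm{span}\{J_1,\dots,J_k\}$, then for all $k\le N$,*
$$\mathbb E\|u^k-\bar u\|\ge\frac1{8\sqrt{N\log(N+1)}},\qquad\mathrm{Wass}(\mathbb P^k,\mathbb P_{\rm true})\ge\frac1{8N\log(N+1)}.$$

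When $\kappa=1$, the second quantity is $r_k$.

## 4. Related Works

### 4.1. Adversarial Regularizers and Critic Descent

Lunz, Öktem and Schönlieb [14] use a single Wasserstein critic as a regularizer. They introduced the assumption on the distribution of projections that [11] adopts. Milne, Bilocq and Nachman [16] analyze (1.2) without the anchor, and prove geometric decrease of the Wasserstein distance until the step exceeds the shortest transport length. Mukherjee et al. [17] train a regularizer against a reconstruction network. Summing discriminators into one energy goes back at least to Tu [22]. We know of no earlier convergence theorem for the anchored sum of critics.

### 4.2. Dual Methods for Optimal Transport

Problem (2.3) is the incomplete transport of Gazdieva et al. [7]. They derive its dual, show that it approaches nearest-neighbor assignment as $\kappa\to\infty$, and solve it in practice by neural ascent–descent. Theorem 3.5 gives a convergent method for it, and Corollary 3.6 quantifies their limit for our cost.

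Our proof reads Algorithm 1 as dual ascent in the Lipschitz seminorm. Estimates for ascent in Sobolev norms require bounds along the iteration, on Hessians in [12] and on Sobolev gradients in [13].

The closest result is by Ganedi and Kouhkouh [6]. For the quadratic cost they obtain dual gap $O(1/t)$ and mean map error $O(t^{-1/2})$. These rates concern vanishing-step limits of a mollified ascent, and both marginals must have bounded densities. Theorem 3.7 attains the same exponents in the number of actual iterations, with a fixed $\mu$. It also allows arbitrary targets and capacity constraints, and it comes with a nearly matching lower bound. On the other hand, [6] treats other strictly convex costs, and its ascent direction solves a linear problem while ours solves (1.1).

### 4.3. Stability and Convex Optimization

The two inequalities behind our proof are known in other forms. Lemma A.1 bounds a map error by an objective gap, as do the estimates in [5, 6, 15, 19, 24]. Lemma A.2 expresses the stability of linearly perturbed nonconvex minimization [1, 21]; a version with the Gaussian width appears in [10, Ch. 14]. We prove both, since the step size threshold requires the exact constant in Lemma A.2.

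The recursion in the proof of Theorem 3.5 resembles those for relaxed greedy and conditional gradient methods [2, 3]. Theorem 3.9 adapts the idea of revealing one coordinate per query [18]. Its logarithm parallels the lower bound for smooth minimization on a cube [8].

## 5. Examples

Throughout this section $\ell=0$ and $\mathcal K=\mathcal M$. Lemma 3.3(i) applies to each example.

### 5.1. Tangent Planes Miss the Nearest Signal

*There is an instance with $\tau=0$ in which (1.2) has $\|v^k-\bar u\|\ge1/2$ almost surely for all $k$, for every $\mu\le1/8$ and every anchoring sequence.*

Let $\mathbb P_{\rm true}$ be uniform on $y_\pm=(\pm1,0)$. Let $x$ be uniform on two discs of radius $1/20$, with $B_+$ centered at $(1,0)$ and $B_-$ at $(2,4)$. Problem (2.3) maximizes $\mathbb E[x_1U_1]$, so $\bar u=y_\mp$ on $B_\pm$.

Put $g(v)=\|v-y_-\|-\|v-y_+\|$, $V_+=\{g>1\}$ and $V_-=\{g<1\}$. Since $g$ is 2-Lipschitz and $5-\sqrt{17}<0.9$, the set $V_\pm$ contains $B_\pm$ and the open disc of radius $1/2$ about $y_\pm$. By the triangle inequality it is star-shaped about $y_\pm$. For $x\in B_\pm$, let $I_x\subset V_\pm$ be the segment that starts at $x$ and ends at distance $2/5$ beyond $y_\pm$.

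We show inductively that $v^k\in I_x$ almost surely. Suppose this holds up to $k$. The potential $\min(\|v-y_+\|+1,\|v-y_-\|)$ certifies that pairing $v^k$ with $y_\pm$ is Wasserstein-1 optimal. Thus $\beta_k\le(0.4+5.05)/2<3$, and almost surely
$$J_k(v^k)-J_k(y_\pm)=\|v^k-y_\pm\|.$$
By (2.1), the event $v^k=y_\pm$ confines $\|x-y_\pm\|$ to a finite set, so it is null. Outside it, the gradient step is either zero or points at $y_\pm$ with length $\mu\beta_k<2/5$. This step and the averaging with $x$ both stay in $I_x$. Hence $v^k\in V_\pm$ for all $k$, which proves the claim. Algorithm 1 converges to $\bar u$ on this instance for all small $\mu$.

### 5.2. The Step Size Bound Is Sharp

*There is an instance in which, for every $\mu>2/L$, Algorithm 1 fails to converge to $\bar u$ for all sufficiently small anchoring weights.*

Let $\tau=0$, let $\mathbb P_{\rm true}$ be uniform on $\{-1,1\}$, and let $x$ be uniform on $[0,2]$. Then $L=1$ and $\bar u=\mathrm{sign}(x-1)$. Write $\psi_k(u)=(1+t_k)u+\text{const}$, and let $[t]$ be the point of $[-1,1]$ nearest to $t$. Then $u^k=\mathrm{sign}(x-1-t_k)$ and $\beta_kJ_k(u)=-[t_k]u+\text{const}$, so
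$$t_1=-1,\qquad t_{k+1}=(1-\gamma_k)(t_k-\mu[t_k])-\gamma_k .$$
Let $s=\mu-1>1$. If $1/s\le|t|\le s$, then $1\le|t-\mu[t]|\le s$. So whenever all $\gamma_k\le(1-1/s)/2$, induction gives $1/s\le|t_k|\le s$. Therefore $\mathbb E|u^k-\bar u|=|[t_k]|\ge1/s$.

### 5.3. The Anchor Is Necessary

*There is an instance with $p=\tau=1$ in which, for every $\mu>0$, Algorithm 1 with $\gamma_k\equiv0$ fails to converge to $\bar u$.*

Let $x$ be uniform on $[-1,2]$, and let $\mathbb P_{\rm true}$ give masses $(3,2,11)/16$ to the points $(-1,0,2)$. The capacities are $(3/8,1/4,11/8)$. A regularizer $\psi$ sends $x$ to $0$ on the interval
$$\psi(0)-\psi(-1)-\tfrac12<x<1-\tfrac12\big(\psi(0)-\psi(2)\big).$$
For $\psi=(0,\frac12,0)$ this interval is $(0,3/4)$, and the output masses are $(1/3,1/4,5/12)$. They are feasible and fill the capacity where $\psi>0$, so this reconstruction is $\bar u$ by complementary slackness. Hence $u^k\to\bar u$ would force $\psi_k(-1)-\psi_k(2)\to0$.

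Every optimal critic $J$ vanishes at $2$. Otherwise $(J-J(2))_+$ would score higher, because the capacity at $2$ exceeds one. Since $\mathbb P^1=(1/6,1/2,1/3)$, the first critic maximizes $(6J(0)-5J(-1))/24$. This gives $J_1=(1,2,0)$ and $\beta_1=7/24$. Critics are nonnegative, so $\psi_k(-1)-\psi_k(2)\ge7\mu/24$ for all $k\ge2$. The anchor is what removes such early overpenalization.

### 5.4. The Mean Error in the Plane

*For Algorithm 1, the order $k^{-1/2}$ in (3.2) cannot be improved, even in $\mathbb R^2$.*

Fix $N$, and take $\tau=0$, $s=1/(10\sqrt N)$ and $\mathcal K=\{(\pm s,0),(0,1)\}$. Let $x$ be uniform on $([-3,-2]\cup[2,3])\times[0,1]$, so that $L=\Lambda=4$ is valid. For $t\in[0,1]$, the reconstruction $U_t$ with regularizer $\psi(u)=tu_1$ equals $(s\,\mathrm{sign}\,x_1,0)$ if
$$x_2<\tfrac12-\tfrac12s^2+s|x_1-t|,$$
and equals $(0,1)$ otherwise. Take $\mathbb P_{\rm true}=\mathrm{law}(U_1)$, so that $\bar u=U_1$. Then
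$$\mathrm{law}(U_t)-\mathbb P_{\rm true}=\tfrac12s(1-t)\big(\delta_{(s,0)}-\delta_{(-s,0)}\big).$$
So $J(u)=u_1+s$ is an optimal critic, with score $s^2(1-t)$. Choosing it in every round gives $u^k=U_{t_k}$ with $0\le t_k\le\mu s^2k$. For $\mu<1/2$ and any anchoring weights,
$$\mathbb E\|u^N-\bar u\|\ge s(1-t_N)\ge\frac1{11\sqrt N}.$$

## 6. Conclusion

The loss, step rule and anchoring of Wasserstein-based projections solve a constrained optimal transport problem when they act on the regularizer. The penalty sets the capacity, the step rule is steepest dual ascent, and the anchor discounts old critics. Noise in the initial estimate takes the place of convexity.

We do not know whether the last residual $r_k$, rather than its average, is always $O(1/k)$. We also do not know whether the rate for $p>1$ is sharp, or whether the logarithm in Theorem 3.9 can be removed. No numerical experiments were performed.

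## References

[1] N. Agarwal, A. Gonen, E. Hazan, *Learning in non-convex games with an optimization oracle*, COLT, 2019.

[2] F. Bach, *Duality between subgradient and conditional gradient methods*, SIAM J. Optim. 25 (2015).

[3] A. Barron, A. Cohen, W. Dahmen, R. DeVore, *Approximation and learning by greedy algorithms*, Ann. Statist. 36 (2008).

[4] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44 (1991).

[5] E. Cazelles, E. Pauwels, L. Portales, *Statistical estimation of Monge transport maps via Brenier potentials*, arXiv:2604.22366.

[6] L. Ganedi, H. Kouhkouh, *Dual-ascent dynamics for optimal transport: continuum limits and convergence rates*, arXiv:2612.18090.

[7] M. Gazdieva, A. Korotin, D. Selikhanovych, E. Burnaev, *Extremal domain translation with neural optimal transport*, NeurIPS, 2023.

[8] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015).

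[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967).

[10] E. Hazan, *Introduction to Online Convex Optimization*, arXiv:1909.05207, revised version.

[11] H. Heaton, S. Wu Fung, A. T. Lin, S. Osher, W. Yin, *Wasserstein-based projections with applications to inverse problems*, arXiv:2008.02200.

[12] M. Jacobs, F. Léger, *A fast approach to optimal transport: the back-and-forth method*, Numer. Math. 146 (2020).

[13] K. Kim, B. Zhou, C. Zhu, X. Chen, *Sobolev gradient ascent for optimal transport: barycenter optimization and convergence analysis*, arXiv:2505.13660.

[14] S. Lunz, O. Öktem, C.-B. Schönlieb, *Adversarial regularizers in inverse problems*, NeurIPS, 2018.

[15] Q. Mérigot, preprint on sharp stability of Brenier maps, 2026, as described in [5, 6].

[16] T. Milne, É. Bilocq, A. Nachman, *Trust the Critics: generatorless and multipurpose WGANs with initial convergence guarantees*, arXiv:2111.15099.

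[17] S. Mukherjee, M. Carioni, O. Öktem, C.-B. Schönlieb, *End-to-end reconstruction meets data-driven regularization for inverse problems*, NeurIPS, 2021.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] Y. Ruan, *Sharp conditioning and quantitative stability of optimal transport*, arXiv:2610.07577.

[20] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981).

[21] A. S. Suggala, P. Netrapalli, *Online non-convex learning: following the perturbed leader is optimal*, ALT, 2020.

[22] Z. Tu, *Learning generative models via discriminative approaches*, CVPR, 2007.

[23] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[24] S. Wang, X. Wang, *Quantitative stability of optimal transport via regularization*, arXiv:2610.09640.

## Appendix A. Proofs

We use Kantorovich–Rubinstein duality and the gluing lemma [23], and the minimax theorem for a continuous bilinear function on compact convex sets.

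**Lemma 2.1** *(the residual is the distance to the admissible distributions).*

*Proof.* Subtracting $\min_{\mathcal K}f$ from $f\in\Gamma$ neither raises the loss nor lowers the score. We may therefore assume $0\le f\le D$, and both extrema are attained by the Arzelà–Ascoli theorem.

**Step 1.** If $\mathbb S\le\kappa\mathbb P_{\rm true}$ and $f\in\Gamma$, then
$$G_{\mathbb Q}(f)\le\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb S}f\le\mathrm{Wass}(\mathbb Q,\mathbb S).$$
Conversely, duality and minimax give a 1-Lipschitz $f$ with
$$\min_{\mathbb S}\mathrm{Wass}(\mathbb Q,\mathbb S)=\min_{\mathbb S}\big(\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb S}f\big).$$
Choose $t$ with $\mathbb P_{\rm true}[f>t]\le1/\kappa\le\mathbb P_{\rm true}[f\ge t]$. Let $\mathbb S$ equal $\kappa\mathbb P_{\rm true}$ on $\{f>t\}$, completed to mass one by a fraction of $\kappa\mathbb P_{\rm true}$ on $\{f=t\}$. Then
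$$\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb S}f=\mathbb E_{\mathbb Q}[f-t]-\kappa\,\mathbb E_{\mathbb P_{\rm true}}[(f-t)_+]\le G_{\mathbb Q}\big((f-t)_+\big)\le r(\mathbb Q).$$

**Step 2.** If $p=1$ or $\tau=0$, the loss is $-G_{\mathbb Q}$ and the remaining claims follow. Let $p>1$, and let $\Phi$ be the minimum in (1.1), attained at $J$. Test the loss at $\theta f$, where $f$ attains $r(\mathbb Q)$ and $0\le f\le D$. This gives
$$r(\mathbb Q)\ge G_{\mathbb Q}(J)\ge-\Phi\ge\theta r(\mathbb Q)-\tau\theta^pD^p ,$$
which proves (2.2). Taking $\theta=0$, and then $\theta$ small, shows that $\Phi=0$ exactly when $r(\mathbb Q)=0$. ∎

**Lemma 3.3** *(two sufficient conditions for Assumption 3.2).*

*Proof.* (i) Let $g\ge\rho_b$ be the dominating function and $u_0$ the center of the ball. Take cutoffs $\chi_j\in C_c^1$ with $0\le\chi_j\le1$, $\chi_j\to1$ pointwise and $\|\nabla\chi_j\|\le1/j$. Then
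$$\int g\chi_j\Delta\varphi=\int g\,\mathrm{div}\big(\chi_j(\nabla\varphi-u_0)\big)-\int g\,\langle\nabla\chi_j,\nabla\varphi-u_0\rangle\le RV+\frac{R\|g\|_{L^1}}j .$$
Since $\Delta\varphi\ge0$, Fatou's lemma gives the claim.

(ii) Given $(\tilde x,b)$, Gaussian integration by parts yields
$$\mathbb E\,\Delta\varphi(x)=\sigma^{-1}\mathbb E\langle Z,\nabla\varphi(x)\rangle\le\sigma^{-1}\mathbb E\max_{u\in\mathcal K}\langle Z,u\rangle.\qquad∎$$

From here on, Assumptions 3.1 and 3.2 hold. For continuous $\psi$ on $\mathcal K$, set
$$S_\psi(z,u)\triangleq\langle z,u\rangle-\tfrac12\|u\|^2-\ell(A(u),b)-\psi(u),\qquad\varphi_\psi(z)\triangleq\max_{u\in\mathcal K}S_\psi(z,u).$$
Then $(c+\psi)(u)=\frac12\|x\|^2-S_\psi(x,u)$. For fixed $b$, the function $\varphi_\psi$ is convex and Lipschitz, and every maximizer is a subgradient. Since $x$ has a conditional density, $c+\psi$ almost surely has the unique minimizer $T_\psi\triangleq\nabla\varphi_\psi(x)$. In particular $u^k=T_{\psi_k}$ is a well-defined measurable function of $(x,b)$.

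**Lemma A.1.** *For every $\mathcal K$-valued $U$ coupled with $(x,b)$,*
$$\big(\mathbb E\|U-T_\psi\|\big)^2\le4\pi L\ \mathbb E\big[(c+\psi)(U)-(c+\psi)(T_\psi)\big].$$

*Proof.* Write $T=T_\psi$ and $\varphi=\varphi_\psi$, and let $e\ge0$ be the bracket on the right. Testing the maximum at $T$ and at $U$ gives, for every $w\in\mathcal X$,
$$\varphi(x+w)-\varphi(x)-\langle T,w\rangle\ge\max\{0,\langle U-T,w\rangle-e\}\ge\langle U-T,w\rangle_+-e .$$
Put $\varphi^t(z)=\mathbb E_Z\,\varphi(z+\sqrt t\,Z)$, with $Z$ an independent standard Gaussian vector. Averaging over $w=sZ$ yields
$$\frac{s\|U-T\|}{\sqrt{2\pi}}-e\le\varphi^{s^2}(x)-\varphi(x)=\frac12\int_0^{s^2}\Delta\varphi^t(x)\,dt .$$
For fixed $b$ and $t>0$, Assumption 3.2 applies to $\varphi^t$. Taking expectations gives
$$\mathbb E e\ge\frac{s\,\mathbb E\|U-T\|}{\sqrt{2\pi}}-\frac{Ls^2}2 .$$
Maximizing over $s\ge0$ finishes the proof. ∎

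**Lemma A.2.** *For every 1-Lipschitz $f$ on $\mathcal K$ and every $\lambda\ge0$,*
$$\mathbb E\min_{\mathcal K}(c+\psi+\lambda f)\ge\mathbb E\min_{\mathcal K}(c+\psi)+\lambda\,\mathbb Ef(T_\psi)-\tfrac12L\lambda^2 .$$

*Proof.* Fix a probability measure $\nu$ with support $\mathcal K$. For $\varepsilon>0$, set
$$g_\varepsilon(t,z)=\varepsilon\log\int\exp\big(S_{\psi+tf}(z,u)/\varepsilon\big)\,d\nu(u).$$
Let $W,W'$ be independent draws from the Gibbs measure obtained by normalizing this integrand. Differentiation gives $\partial_tg_\varepsilon=-\mathbb E_Wf(W)$, $\nabla_zg_\varepsilon=\mathbb E_WW$ and $\nabla_z^2g_\varepsilon=\mathrm{Cov}(W)/\varepsilon$. It also gives
$$0\le\partial_t^2g_\varepsilon=\frac{\mathbb E_{W,W'}|f(W)-f(W')|^2}{2\varepsilon}\le\frac{\mathbb E_{W,W'}\|W-W'\|^2}{2\varepsilon}=\Delta_zg_\varepsilon .$$
Assumption 3.2 applies to $g_\varepsilon(t,\cdot)$, so $\mathbb E\,\partial_t^2g_\varepsilon(t,x)\le L$. By Taylor's formula, the nonnegative variable
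$$g_\varepsilon(\lambda,x)-g_\varepsilon(0,x)-\lambda\,\partial_tg_\varepsilon(0,x)$$
has expectation at most $L\lambda^2/2$. As $\varepsilon\to0$, Laplace's principle gives $g_\varepsilon(t,x)\to\varphi_{\psi+tf}(x)$, and almost surely the Gibbs measure at $(0,x)$ concentrates on the unique maximizer $T_\psi$. Fatou's lemma yields
$$\mathbb E\big[\varphi_{\psi+\lambda f}(x)-\varphi_\psi(x)+\lambda f(T_\psi)\big]\le\tfrac12L\lambda^2,$$
which is the claim. ∎

**Lemma A.3.** *For every $\mathcal K$-valued $V$ coupled with $(x,b)$ and every $\Lambda>0$,*
$$C^\star\le\mathbb E\,c(V)+\Lambda\,r(\mathrm{law}(V))+\omega(\Lambda).$$

*Proof.* Lemma 2.1 and gluing give a feasible $U$ with $\mathbb E\|U-V\|=r(\mathrm{law}(V))$. Take expectations in
$$c(U)-c(V)\le\Lambda\|U-V\|+D\,(\mathrm{Lip}(c)-\Lambda)_+ .\qquad∎$$

**Theorems 3.5 and 3.7** *(convergence and rates).*

*Proof.* We bound the error by a dual gap (Step 1) and follow the gap through the critic step and the anchoring step (Steps 2 and 3). The resulting recursion (Step 4) gives convergence (Step 5) and the rates (Step 6). Steps 2–4 use only (3.1), $a>0$ and $\gamma_k\in(0,1]$. Write $B\triangleq\Lambda/\theta$.

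**Step 1.** The feasible joint laws in (2.3) form a nonempty, tight and weakly closed set. The cost is continuous and nonnegative, so a solution $U$ exists. Define
$$F(\psi)\triangleq\mathbb E\min_{\mathcal K}(c+\psi)-\kappa\,\mathbb E_{\mathbb P_{\rm true}}[\psi],\qquad h(\psi)\triangleq C^\star-F(\psi).$$
If $\psi\ge0$, feasibility gives $\mathbb E\psi(U)\le\kappa\mathbb E_{\mathbb P_{\rm true}}\psi$. By Lemma A.1,
$$h(\psi)\ge\mathbb E\big[(c+\psi)(U)-(c+\psi)(T_\psi)\big]\ge\frac{(\mathbb E\|U-T_\psi\|)^2}{4\pi L}.\tag{A.1}$$
Every $\psi_k$ is nonnegative. Put $h_k\triangleq h(\psi_k)$.

**Step 2.** Let $\tilde\psi_k\triangleq\psi_k+\mu\beta_kJ_k\ge0$. By (3.1), $\beta_kG_{\mathbb P^k}(J_k)\ge\beta_k^2$. Lemma A.2 then gives
$$F(\tilde\psi_k)\ge F(\psi_k)+\mu\beta_kG_{\mathbb P^k}(J_k)-\tfrac12L\mu^2\beta_k^2\ge F(\psi_k)+a\beta_k^2 .$$
Together with (A.1), this shows
$$0\le h(\tilde\psi_k)\le h_k-a\beta_k^2.\tag{A.2}$$

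**Step 3.** Evaluate the identity $c+\psi_{k+1}=\gamma_kc+(1-\gamma_k)(c+\tilde\psi_k)$ at $u^{k+1}$ to obtain
$$F(\psi_{k+1})\ge\gamma_k\,\mathbb E\,c(u^{k+1})+(1-\gamma_k)F(\tilde\psi_k).$$
Lemma A.3 and (3.1) give $C^\star-\mathbb E\,c(u^{k+1})\le B\beta_{k+1}+\delta$. Hence
$$h_{k+1}\le(1-\gamma_k)(h_k-a\beta_k^2)+\gamma_k(B\beta_{k+1}+\delta).\tag{A.3}$$

**Step 4.** Set $H_k\triangleq h_k-\frac a2\beta_k^2$. By (A.2), $H_k\ge h_k/2\ge0$. Since $\gamma_kB\beta-\frac a2\beta^2\le\gamma_k^2B^2/(2a)$ for every real $\beta$, (A.3) implies
$$H_{k+1}\le(1-\gamma_k)\Big(H_k-\frac a2\beta_k^2\Big)+\gamma_k\Big(\frac{\gamma_kB^2}{2a}+\delta\Big).\tag{A.4}$$

**Step 5.** Assume exact training and fix $\epsilon>0$. By Lemma 2.1, (3.1) holds with $(\theta,\eta)=(1,0)$ if $p=1$. If $p>1$, it holds for every $\theta\in(0,1]$ with $\eta=\tau\theta^{p-1}D^p$. Choose $\Lambda$, and then $\theta$, so that $\delta<\epsilon$. For all large $k$, (A.4) gives
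$$H_{k+1}-\epsilon\le(1-\gamma_k)(H_k-\epsilon).$$
Since $\sum\gamma_k=\infty$, we get $\limsup H_k\le\epsilon$. Thus $h_k\to0$.

By (A.1), $\mathbb E\|U-u^k\|\to0$ for every solution $U$. So the functions $u^k$ of $(x,b)$ form a Cauchy sequence in $L^1$, and every solution equals their limit $\bar u$. Convergence in mean square follows from $\|u^k-\bar u\|\le D$. This proves Theorem 3.5.

**Step 6.** Let $\gamma_j=2/(j+1)$. Multiplying (A.4) by $j(j+1)$ gives
$$j(j+1)H_{j+1}\le(j-1)jH_j-\frac a2j(j-1)\beta_j^2+\frac{2B^2}a+2j\delta .$$
Summing over $j\le k$, we obtain
$$k(k+1)H_{k+1}+\frac a2\sum_{j\le k}j(j-1)\beta_j^2\le\frac{2kB^2}a+k(k+1)\delta .$$
Keeping the first term shows that $h_k\le4B^2/(ak)+2\delta$ for $k\ge2$, and (A.1) gives the first bound of Theorem 3.7. Keeping the second term shows that
$$\sum_{j\le k}q_{jk}\beta_j^2\le\frac{12B^2}{a^2(k^2-1)}+\frac{6\delta}{a(k-1)},$$
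which gives the second bound for $k\ge2$. For (3.2), use $a=1/(2L)$, $\theta=1$, $\delta=0$, $\beta_j=r_j$ and the Cauchy–Schwarz inequality. ∎

**Corollary 3.6** *(comparison with the projection).*

*Proof.* Assumption 3.2 remains true with $\mathcal M$ in place of $\mathcal K$, so $u_{\mathcal M}$ is almost surely unique. Every feasible signal lies in $\mathcal M$. Hence $u_{\mathcal M}$ solves (2.3) exactly when it is feasible.

Let $\mathbb Q=\mathrm{law}(u_{\mathcal M})$, let $f\in\Gamma$, and let $y$ maximize $f$ on $\mathcal M$. If $f(y)\le2s$, then $G_{\mathbb Q}(f)\le2s$. Otherwise $f\ge f(y)/2$ on the ball of radius $s$ about $y$, so $G_{\mathbb Q}(f)\le0$. Thus $r(\mathbb Q)\le2s$. Now apply Lemma A.1 on $\mathcal M$ with $\psi=0$ and $U=\bar u$, followed by Lemma A.3 with $V=u_{\mathcal M}$. ∎

**Theorem 3.9** *(lower bound).*

*Proof.* We place $N$ decoy signals near a point of $\mathcal M$ (Step 1) and verify the constants (Step 2). Each critic exposes at most one new decoy (Step 3), and one hidden decoy is enough to force both errors (Step 4).

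**Step 1.** Put $\lambda=\log(N+1)$ and $s=1/(2\sqrt{N\lambda})<1/2$. With $e_0,\dots,e_N$ the standard basis, let
$$\mathcal M=\{0,e_0\},\qquad\mathcal K=\mathcal M\cup\{se_1,\dots,se_N\}.$$
Let $\xi_1,\dots,\xi_N$ be independent, with density proportional to $e^{-\lambda\xi}$ on $[0,1]$. The anchor has one of two types, and within each type $x_0$ is independent of the $\xi_i$.

- *Common*, with probability $1-s$: $x_0$ is uniform on $[0,1]$, and $x_i=\xi_i-1$ for $i\ge1$.
- *Rare*, with probability $s$: $x_0$ is uniform on $[\frac12,\frac12+s]$, and $x_i=4-(i-\xi_i)/N$ for $i\ge1$.

Almost surely, rare anchors satisfy $4\ge x_1>\dots>x_N\ge3$. Let $\mathbb P_{\rm true}$ be the law of $P_{\mathcal M}(x)$. Then $\bar u=P_{\mathcal M}(x)$, which is $e_0$ if $x_0>\frac12$ and $0$ otherwise.

**Step 2.** Clearly $D\le2$. For $u,u'\in\mathcal K$,
$$c(u)-c(u')=\big\langle u-u',\tfrac12(u+u')-x\big\rangle .$$
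The first vector has at most two nonzero entries, and the entries of the second are at most $4$ in absolute value. So $\mathrm{Lip}(c)\le4\sqrt2<6$.

Let $\varphi$ be as in Assumption 3.2. Then $0\le\partial_0\varphi\le1$, all $\partial_i\varphi\ge0$, and $\sum_{i\ge1}\partial_i\varphi\le s$. If $x_0$ is uniform on an interval of length $d$, then $\mathbb E\,\partial_0^2\varphi\le1/d$. The density of $\xi_i$ at $1$ equals $\lambda/N$. So if $x_i=\text{const}+d'\xi_i$, integration by parts gives
$$d'\,\mathbb E\,\partial_i^2\varphi\le\frac{\lambda s}N+\lambda\,\mathbb E\,\partial_i\varphi,\qquad\text{and hence}\qquad\sum_{i\ge1}\mathbb E\,\partial_i^2\varphi\le\frac{2\lambda s}{d'} .$$
Weighting the two types,
$$\mathbb E\,\Delta\varphi(x)\le(1+2\lambda s)+s\big(s^{-1}+2\lambda sN\big)\le2+\tfrac32<4 .$$

**Step 3.** Given $\mathbb Q$, let $i$ be the largest index with $\mathbb Q[\{se_i\}]>0$, or $i=0$ if there is none. The rule takes a minimizer of (1.1) and composes it with the orthogonal projection onto $\mathrm{span}\{e_0,\dots,e_i\}$. This projection is 1-Lipschitz, maps $\mathcal K$ into $\mathcal K$, and fixes the supports of $\mathbb Q$ and $\mathbb P_{\rm true}$. The result is therefore a minimizer $J$ with $J(se_j)=J(0)$ for all $j>i$.

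We claim that
$$\psi_k(se_j)=\psi_k(0)\quad\text{for all }j\ge k.\tag{A.5}$$
This holds for $\psi_1=0$. Suppose it holds for some $k\le N$, and let $j>k$. A common anchor prefers $0$ to $se_j$, because $x_j\le0$. A rare anchor prefers $se_k$ to $se_j$, because $x_k>x_j$. So $\mathbb P^k[\{se_j\}]=0$ and $J_k(se_j)=J_k(0)$ for all $j>k$. The earlier critics have the same property, and so does every element of their span. This proves (A.5).

**Step 4.** Fix $k\le N$. Normalize $\psi_k(0)=0$, and put $t=\psi_k(e_0)$. By (A.5), the values of $S_{\psi_k}(x,\cdot)$ at $0$, $e_0$ and $se_k$ are
$$0,\qquad x_0-\tfrac12-t,\qquad sx_k-\tfrac12s^2 .$$

Suppose first that $t\ge-s$. For a rare anchor the second value is at most $2s$, and the third exceeds $2s$. So $u^k$ is a decoy, while $\bar u=e_0$. Decoys lie at distance $s$ from $\mathcal M$ and at distance at least $1$ from $e_0$. Hence $\mathbb E\|u^k-\bar u\|\ge s$ and $\mathrm{Wass}(\mathbb P^k,\mathbb P_{\rm true})\ge s^2$.

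Suppose next that $t<-s$. Every anchor with $x_0>\frac12-s$ prefers $e_0$ to $0$. Thus
$$\mathbb P_{\rm true}[\{0\}]-\mathbb P^k[\{0\}]\ge(1-s)s\ge s/2 .$$
All other points of $\mathcal K$ are at distance at least $s$ from $0$, so $\mathrm{Wass}(\mathbb P^k,\mathbb P_{\rm true})\ge s^2/2$.

For the mean error in this case, condition on the common type and on $x_1,\dots,x_N$. If some decoy is preferred to $0$, the error is at least $s$ whenever $x_0<\frac12$. Otherwise the error equals $1$ whenever $\frac12-s<x_0<\frac12$. Either way the conditional mean error is at least $s/2$, so $\mathbb E\|u^k-\bar u\|\ge(1-s)s/2\ge s/4$.

In both cases the two errors are at least $s/4$ and $s^2/2$, which are the stated bounds. ∎
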